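# Convex optimization with online outlier noise: a nearly tight query lower bound in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a smooth, strongly convex function on $\mathbb R^d$ with condition number $\kappa$, and suppose its values are corrupted on a set with the volume of a radius-$K$ ball. For $d\gtrsim\log\kappa$, De, Khanna, Li and NikpeySalekde locate the minimizer to within the optimal distance $O(\sqrt\kappa K)$ using $\tilde O(d\kappa^2)$ queries. We ask how far the query bound can be lowered if the guarantee must hold against an *online* adversary, which spends the same total volume while watching the earlier queries.

For sufficiently large $d$ and $\kappa$, and $K\le\rho\le\kappa K$, we prove that every randomized algorithm needs $\tilde\Omega(\min\{d^2,\ d\kappa^2K^2/\rho^2\})$ exact values to get within distance $\rho$. At the optimal distance, and for $\kappa\le d$, we give a matching algorithm. The complexity there is $\tilde\Theta(d\kappa)$, compared with $\tilde\Theta(d\sqrt\kappa)$ without outliers, so online outliers rule out acceleration. The adversary must be online for this to hold: against corruptions fixed in advance, $\tilde O(d\kappa^{2/3})$ queries suffice. Both algorithms assume that $d$ is at least logarithmic in the other parameters.

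## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be $\alpha$-strongly convex and $\beta$-smooth, with minimizer $x^*$ in a known ball of radius $R_0$. Write $\kappa=\beta/\alpha$. In the outlier model of De et al. [1], we see $f$ through a value oracle that may be arbitrarily wrong on a set whose volume is at most that of a radius-$K$ ball. For large $\kappa$ and $d\gtrsim\log\kappa$, they show that the best achievable distance to $x^*$ is $\Theta(\sqrt\kappa K)$, and they reach it with $\tilde O(d\kappa^2)$ queries.

One would like to improve this guarantee in two ways. The first is to reduce the number of queries to $\tilde O(d\sqrt\kappa)$, which accelerated methods achieve without outliers. The second is to let the outliers depend on the algorithm's earlier queries, as they would if measuring a system could spoil later measurements nearby. The algorithm of [1] does not tolerate this. It computes each gradient from values in a tiny ball, and an adversary that sees the first of these queries can corrupt the whole ball at almost no cost.

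We show that each of these aspects can be improved, but that accelerated query complexity is impossible against the stronger adversary.

**Our results.** Call an adversary *online* if it may enlarge the corrupted set after each query, subject to the same bound on total volume. It never sees the current query before choosing the set. Call it *offline* if it fixes the set in advance, as in [1].

1. **A lower bound (Theorem 3.1).** Let $d$ and $\kappa$ be sufficiently large, $K\le\rho\le\kappa K$ and $R_0\ge20\rho$. Against an online adversary, reaching distance $\rho$ takes
$$\tilde\Omega\left(\min\left\{d^2,\ d\,\kappa^2K^2/\rho^2\right\}\right)$$
queries. The algorithm may be randomized, may query anywhere, and receives uncorrupted values with infinite precision.

2. **A matching algorithm (Theorem 4.1).** For $\rho\ge8\sqrt\kappa K$ and $d$ at least logarithmic in the other parameters, $\tilde O(d\sqrt\kappa+d\kappa^2K^2/\rho^2)$ queries suffice against an online adversary. For large $\kappa\le d$ and $R_0\ge\sqrt\kappa\rho$, this is optimal up to logarithmic factors (Corollary 4.3). Full acceleration is thus possible down to distance about $\kappa^{3/4}K$, and none remains at distance $\Theta(\sqrt\kappa K)$.

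3. **A separation (Theorem 5.1).** Under the same dimension condition, $\tilde O(d\kappa^{2/3})$ queries reach distance $O(\sqrt\kappa K)$ against an offline adversary. So our lower bound does not hold in the model of [1], and the two adversaries are polynomially separated.

**Our techniques.** The hard function has curvature $\alpha$ on a hidden random subspace $V$ of dimension about $d/\log(d\kappa)$, and curvature $\Theta(\beta)$ orthogonal to it. The minimizer is encoded in a slope of size $\alpha\rho$ along $V$. We add a fixed random function that is constant along $V$ and fluctuates by about $\beta\ell^2/\sqrt d$ at every scale $\ell$ between $K$ and $\rho$. These fluctuations are small enough to preserve convexity.

A step of length $\ell$ in a generic direction has signal-to-noise ratio about $\rho/(\kappa\ell)$. The adversary forces $\ell\gtrsim K$ by corrupting a cylinder around each answered query. Each query then supplies about $(\rho/\kappa K)^2$ of the $\tilde\Theta(d)$ units of information needed.

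Two things could defeat this estimate. The algorithm might take long steps inside $V$, or it might cancel the fluctuations by combining many exact values. We show that it cannot find enough directions in $V$ with substantially fewer than $d^2$ queries (Lemma 3.6). A multiscale interpolation inequality then controls all cancellations at once (Lemma 3.2).

**Related work.** For randomized algorithms with exact values and no outliers, Dorn et al. [2] prove an $\Omega(d\min\{d,\sqrt\kappa\})$ lower bound. This is the strongest dependence on $d$ and $\kappa$ that we know to follow from earlier work for our problem. We take the idea of hiding the useful directions behind an unknown linear map from Rajaraman and Han [11]. Their observations carry independent noise, whereas ours are exact values of one fixed convex function. Online adversaries were introduced in property testing by Kalemaj, Raskhodnikova and Varma [7]. Appendix A gives further references.

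## 2 Preliminaries

Let $\mathcal B_t$ be the Euclidean ball of radius $t$ about the origin, and $\omega_d$ the volume of the unit ball in $\mathbb R^d$. For a subspace $W$, let $P_W$ be the orthogonal projection onto $W$. Matrix norms are operator norms. The letter $C$ denotes absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant. Tildes hide factors polylogarithmic in $d$, $\kappa$ and $R_0/K$.

Throughout, $f$ is $\alpha$-strongly convex and $\beta$-smooth, with $x^*\in\mathcal B_{R_0}$. It is fixed before the interaction starts. Algorithms are measurable and know $\alpha,\beta,K,R_0$.

**Definition 2.1** (Online adversary). Before query $t$, knowing $f$ and all earlier queries, the adversary chooses a measurable set $A_t\supseteq A_{t-1}$ with $\mathrm{vol}(A_t)\le\omega_dK^d$. The algorithm then queries a point $x_t$. It receives $f(x_t)$ if $x_t\notin A_t$, and an arbitrary value otherwise. The adversary is *offline* if all $A_t$ equal one set $A$.

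**Fact 2.2.** *Let $X$ be Gaussian in $\mathbb R^n$ with inverse covariance $J$. If $\mathrm{vol}(A)\le\omega_nt^n$, then*
$$\Pr[X\in A]\le\left(e\,t^2\operatorname{tr}J/n^2\right)^{n/2}.$$

*Proof.* By the AM–GM inequality, the density of $X$ is at most $(\operatorname{tr}J/(2\pi n))^{n/2}$. Also $\omega_n\le(2\pi e/n)^{n/2}$. $\square$

The next two results are used only in Section 4.

**Theorem 2.3** (Ghadimi and Lan [3]). *Let $F$ be $\alpha$-strongly convex and $\beta$-smooth on a closed convex set. Suppose we have a starting point with optimality gap at most $\Delta$, and unbiased gradient estimates on the set with mean squared error at most $\varsigma^2$. Then $O(\sqrt\kappa\log(2+\Delta/\epsilon)+\varsigma^2/(\alpha\epsilon))$ estimates suffice to reach expected gap $\epsilon$.*

**Theorem 2.4** (Dorn et al. [2, Corollary 2.4]). *Let $0<\epsilon\le\min\{\alpha,\beta/32\}R_0^2$. Even without outliers, finding $\hat x$ with $f(\hat x)-f(x^*)\le\epsilon$ with probability $2/3$ takes $\Omega(d\min\{d,\sqrt\kappa\})$ exact values.*

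## 3 An $\tilde\Omega(\min\{d^2,d\kappa^2K^2/\rho^2\})$ lower bound

**Theorem 3.1.** *Let $d,\kappa\ge C_0$, $K\le\rho\le\kappa K$ and $R_0\ge20\rho$. Put $\Lambda\stackrel{\rm def}{=}\ln(d\kappa)$, and let $N$ be an integer with*
$$1\le N\le\Lambda^{-14}\min\left\{d^2,\ d\kappa^2K^2/\rho^2\right\}.\tag{1}$$
*For every randomized algorithm making at most $N$ queries, there are a function $f$ and an online adversary such that the output $\hat x$ satisfies $\Pr[\|\hat x-x^*\|\le\rho]\le1/10$.*

We use the parameters
$$R=100\rho,\qquad r=K/10,\qquad k=\lfloor d/\Lambda\rfloor,\qquad m=d-k,$$
$$\gamma=c_0\beta,\qquad \eta=\frac{\gamma}{\sqrt d\,\Lambda^5},\qquad \sigma=\frac{\eta r^2}{50},\qquad s^2=\frac{100\rho^2}{k}.$$
Here $c_0$ is a small absolute constant, fixed in Lemma 3.3 before $C_0$ is chosen. Condition (1) forces $d\ge\Lambda^7$. Hence $k$ is large, $k\ge d/(2\Lambda)$ and $m\ge d/2$. We also have $\alpha\le\gamma$ and $1\le R/r\le e^\Lambda$.

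### 3.1 A random function that masks Lipschitz signals

Suppose a signal $(b_j)$ is observed in Gaussian noise with covariance $\Sigma$. The quantity $\sum_{i,j}(\Sigma^{-1})_{ij}\langle b_i,b_j\rangle$ measures how visible the signal is after the best possible cancellation of the noise. The following lemma bounds it for every Lipschitz signal on every separated set. The proof is in Appendix B.

**Lemma 3.2.** *There is a smooth centered Gaussian random function $Z:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *With probability at least $0.9$, we have $|Z(0)|\le\gamma R^2$, $\|\nabla Z(0)\|\le\gamma R/100$, and $\|\nabla^2Z\|\le\gamma/2$ throughout $\mathcal B_R$.*
2. *Let $y_1,\dots,y_n$, with $n\le d^2$, have pairwise distances at least $r$. Then the covariance matrix $\Sigma$ of $(Z(y_j))_j$ satisfies $\Sigma\succeq\sigma^2I$.*
3. *For such points, suppose vectors $b_1,\dots,b_n$ in a Euclidean space satisfy $\|b_j\|\le LR$ and $\|b_i-b_j\|\le L\|y_i-y_j\|$. Then*
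$$\sum_{i,j}(\Sigma^{-1})_{ij}\langle b_i,b_j\rangle\le\frac{CnL^2\Lambda}{\eta^2r^2}.$$

### 3.2 The hard functions and the adversary

Let $G$ be an $m\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. Put $V=\ker G$, which has dimension $k$ almost surely, and $P=P_{V^\perp}$. Given $G$, draw $\theta\sim\mathcal N(0,s^2I_V)$. Draw $Z$ independently. Define
$$q_0(x)\stackrel{\rm def}{=}\frac\alpha2\|x\|^2-\alpha\langle\theta,x\rangle+\frac\gamma2\|Px\|^2,\qquad q(x)\stackrel{\rm def}{=}q_0(x)+Z(Px).$$

We cut $q$ off so that distant queries are useless. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, and set
$$f(x)\stackrel{\rm def}{=}\chi(\|x\|/R)\,q(x)+\frac\beta4\big(\|x\|-R/4\big)_+^2.\tag{2}$$

Let $\mathcal G$ be the event that the bounds in Lemma 3.2(1) hold, $\|\theta\|\le11\rho$ and $\|G\|\le3$. Since $k$ and $d$ are large, standard Gaussian norm bounds give $\Pr[\mathcal G]\ge0.8$.

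**Lemma 3.3.** *On $\mathcal G$, the function $f$ is $\alpha$-strongly convex and $\beta$-smooth. Its minimizer satisfies $P_Vx^*=\theta$ and $\|x^*\|\le13\rho$. Moreover $|q|\le M\stackrel{\rm def}{=}C\gamma R^2$ on $\mathcal B_R$.*

*Proof.* On $\mathcal B_R$, the Hessian $\nabla^2q=\alpha I+P(\gamma I+\nabla^2Z)P$ lies between $\alpha I$ and $3\gamma I$. Together with the bounds at the origin, this gives $\|\nabla q\|\le C\gamma R$ and $|q|\le C\gamma R^2$ there. So the first term of (2) has Hessian norm at most $C\gamma$ everywhere. Choose $c_0$ to make this at most $\beta/8$.

The second term of (2) is convex and $\beta/2$-smooth, and its Hessian is at least $(\beta/4)I$ outside $\mathcal B_{R/2}$. Inside $\mathcal B_{R/2}$, the first term equals $q$. Thus $f$ is $\beta$-smooth and $\alpha$-strongly convex.

The function $y\mapsto\frac{\alpha+\gamma}2\|y\|^2+Z(y)$ is $\gamma/2$-strongly convex on $V^\perp\cap\mathcal B_R$, and its gradient at $0$ has norm at most $\gamma R/100$. Its minimizer $y^*$ on this set therefore has norm at most $R/50=2\rho$. It follows that $\nabla q(\theta+y^*)=0$ and $\|\theta+y^*\|\le13\rho<R/4$. Since $f=q$ on $\mathcal B_{R/4}$, we have $x^*=\theta+y^*$. $\square$

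The adversary starts with the empty set. After each uncorrupted query $x_t\in\mathcal B_R$, it adds the cylinder
$$D(x_t)\stackrel{\rm def}{=}\{x\in\mathcal B_R\setminus\{x_t\}:\ \|P(x-x_t)\|<r\}.$$
It answers $0$ at corrupted points. A point that was answered correctly is never corrupted later. The whole transcript is therefore consistent with a single corrupted function.

**Claim 3.4.** *The adversary corrupts volume at most $\omega_dK^d$.*

*Proof.* The product of the unit balls of $V$ and $V^\perp$ lies in $\mathcal B_{\sqrt2}$, so $\omega_k\omega_m\le2^{d/2}\omega_d$. Each cylinder thus has volume at most
$$\omega_kR^k\,\omega_mr^m\le\omega_d(\sqrt2\,r)^de^{\Lambda k}\le\omega_d(\sqrt2\,e\,r)^d.$$
There are at most $N\le2^d$ cylinders, and $2\sqrt2\,e\,r<K$. $\square$

### 3.3 The algorithm finds few directions in the hidden subspace

Fix the algorithm's random coins. We give it more information by answering $\perp$ at corrupted points and $q(x)$ at uncorrupted points of $\mathcal B_R$. From these answers it can compute the original ones. Repeated queries and queries outside $\mathcal B_R$ have known answers. After padding, we may therefore assume that it queries exactly $N$ distinct points of $\mathcal B_R$.

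This experiment makes sense whether or not $\mathcal G$ holds, and we analyze it without conditioning on $\mathcal G$. Let $Y\in(\mathbb R\cup\{\perp\})^N$ be the sequence of answers.

Every possible answer sequence $a$ determines the queries $x_1,\dots,x_N$. Call $a$ *consistent with $G$* if $a_t=\perp$ holds exactly when $\|P(x_t-x_j)\|<r$ for some $j<t$ with $a_j\ne\perp$. For such $a$, let $T=\{j:a_j\ne\perp\}$. The points $(Px_j)_{j\in T}$ are $r$-separated. Let $\Sigma$ be the covariance matrix of $Z$ at these points, and $\varphi_\Sigma$ the density of $\mathcal N(0,\Sigma)$.

Let $\mu$ be the measure consisting of a unit atom at $\perp$ and $\sigma^{-1}$ times Lebesgue measure on $\mathbb R$.

**Claim 3.5.** *Given $(G,\theta)$, the density of $Y$ with respect to $\mu^N$ vanishes at inconsistent sequences. At a consistent sequence $a$ it equals*
$$\sigma^{|T|}\,\varphi_\Sigma\big((a_j-q_0(x_j))_{j\in T}\big),\tag{3}$$
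*which is at most $1$.*

*Proof.* Condition on $G$, $\theta$ and the first $t-1$ answers. These determine $x_t$ and whether its answer is $\perp$. By induction on $t$, the conditional law of $Z$ is its prior conditioned on its values at the projections of the points answered so far, with those points treated as fixed. A real answer therefore has the corresponding Gaussian conditional density. The product of these densities is the joint density in (3). Finally, $\det\Sigma\ge\sigma^{2|T|}$ by Lemma 3.2(2). $\square$

**Lemma 3.6.** *With probability at least $0.99$, either $\mathcal G$ fails or there is a subspace $S$ with $\dim S\le k/2$ such that*
$$\operatorname{dist}(x_i-x_j,S)\le20\,\|G(x_i-x_j)\|\qquad\text{for all }i,j\le N.\tag{4}$$

*Proof.* Build $S$ greedily. Start from $\{0\}$, and repeatedly add the first difference $x_i-x_j$ that violates (4). Say that the procedure *fails* if it adds $\lceil k/2\rceil$ vectors.

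First fix an answer sequence $a$, and hence the queries, and let only $G$ be random. Failure produces differences $z_1,\dots,z_{\lceil k/2\rceil}$ with
$$\|Gz_l\|<\delta_l/20,\qquad \delta_l\stackrel{\rm def}{=}\operatorname{dist}\big(z_l,\operatorname{span}(z_1,\dots,z_{l-1})\big)>0.$$
Consider one fixed list of differences with all $\delta_l>0$. Given $Gz_1,\dots,Gz_{l-1}$, the vector $Gz_l$ is Gaussian with covariance $(\delta_l^2/d)I_m$. By Fact 2.2, the $l$-th inequality has conditional probability at most
$$\left(\frac{ed}{400m}\right)^{m/2}\le e^{-2m}\le e^{-d}.$$
A union bound over lists shows that the failure probability is at most $(N^2e^{-d})^{\lceil k/2\rceil}\le e^{-dk/4}$.

Now consider the adaptive queries. On $\mathcal G$, every answer lies in $[-M,M]\cup\{\perp\}$. This set has $\mu$-measure
$$1+2M/\sigma\le C\sqrt d\,\Lambda^5(R/r)^2\le e^{3\Lambda}.$$
The density in Claim 3.5 is at most $1$, so Fubini's theorem gives
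$$\Pr[\mathcal G\text{ and failure}]\le\int_{([-M,M]\cup\{\perp\})^N}\Pr_G[\text{failure for }a]\,d\mu^N(a)\le e^{3\Lambda N-dk/4}.$$
This is at most $0.01$, because $N\le d^2/\Lambda^{14}$ and $k\ge d/(2\Lambda)$. $\square$

### 3.4 Proof of Theorem 3.1

Let $\mathcal E$ be the event that $\|G\|\le3$ and the greedy procedure does not fail. Then $\Pr[\mathcal G\setminus\mathcal E]\le0.01$. The event $\mathcal E$, the subspace $S$ and the output $\hat x$ are all determined by $(G,Y)$.

Condition on a value of $(G,Y)$ in $\mathcal E$. Put $W=V\cap S^\perp$ and $k'=\dim W\ge k/2$. By (4),
$$\|P_W(x_i-x_j)\|\le\operatorname{dist}(x_i-x_j,S)\le60\,\|Px_i-Px_j\|.$$
So Lemma 3.2(3) applies to $y_j=Px_j$ and $b_j=P_Wx_j$ for $j\in T$, with $L=60$.

The likelihood (3) depends on $\theta$ only through the terms $-\alpha\langle\theta,x_j\rangle$ of $q_0(x_j)$. Hence the posterior of $\theta$ is Gaussian. If we also condition on $\theta-P_W\theta$, then $P_W\theta$ is Gaussian on $W$ with inverse covariance
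$$J=s^{-2}I_W+\alpha^2\sum_{i,j\in T}(\Sigma^{-1})_{ij}\,b_ib_j^\top.$$
By Lemma 3.2(3) and (1), the second term has trace at most
$$\frac{C\alpha^2N\Lambda}{\eta^2r^2}\le\frac{CNd\Lambda^{11}}{\kappa^2K^2}\le\frac{Cd^2}{\Lambda^3\rho^2}.$$
The first term has trace $k'/s^2\ge d^2/(800\Lambda^2\rho^2)$. Since $\Lambda$ is large, $\operatorname{tr}J\le2k'/s^2$. By Fact 2.2, the conditional probability that $\|P_W(\hat x-\theta)\|\le\rho$ is at most
$$\left(\frac{2e\rho^2}{k's^2}\right)^{k'/2}\le\left(\frac e{25}\right)^{k'/2}\le0.01.$$

On $\mathcal G$ we have $P_Wx^*=P_W\theta$ by Lemma 3.3. Therefore
$$\Pr\big[\mathcal G\text{ and }\|\hat x-x^*\|\le\rho\big]\le0.02.$$
This holds for every choice of the algorithm's coins. On an instance drawn conditionally on $\mathcal G$, the randomized algorithm thus succeeds with probability at most $0.02/0.8<1/10$. Some fixed instance attains this bound, and it is admissible by Lemma 3.3 and Claim 3.4. $\square$

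## 4 A matching algorithm against online adversaries

In this section and the next we assume
$$R_0\ge8K\qquad\text{and}\qquad d\ge C_0\ln\big(2\kappa\ln(R_0/K)\big).\tag{5}$$

**Theorem 4.1.** *Assume (5), and let $8\sqrt\kappa K\le\rho\le R_0$. There is an algorithm that, against any online adversary, returns $\hat x$ with $\|\hat x-x^*\|\le\rho$ with probability at least $0.9$. It makes $\tilde O(d\sqrt\kappa+d\kappa^2K^2/\rho^2)$ queries.*

As in [1], we minimize a smoothed function. The difference is that every individual query receives a fresh perturbation of size $\Theta(K)$. Put $\nu=4K$ and
$$\bar f(x)\stackrel{\rm def}{=}\mathbb Ef(x+\xi),\qquad\xi\sim\mathcal N(0,\nu^2I/d).$$

> **FreshGradient$(x)$**
>
> 1. Set $u=0$.
> 2. Repeat $\lceil2\log_2(R_0/K)\rceil$ times: replace $u$ by the average of $\lceil C_0d\rceil$ independent copies of
> $$\hat g=u+\frac d{\nu^2}\big(f(x+\xi)-f(x+\xi')-\langle u,\xi-\xi'\rangle\big)\,\xi.$$
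> Each of $\xi,\xi'\sim\mathcal N(0,\nu^2I/d)$ is drawn just before its query.
> 3. Return $u$.

**Lemma 4.2.** *The minimizer $\bar x$ of $\bar f$ satisfies $\|\bar x-x^*\|\le4\sqrt\kappa K$. Under the hypotheses of Theorem 4.1, for $x\in\mathcal B_{2R_0}$ and an uncorrupted oracle, FreshGradient returns an unbiased estimate of $\nabla\bar f(x)$ with mean squared error at most $32\beta^2K^2$.*

The algorithm feeds these estimates to the method of Theorem 2.3. Appendix C proves Lemma 4.2 and Theorem 4.1.

**Corollary 4.3.** *Assume (5), $C_0\le\kappa\le d$, and $8\sqrt\kappa K\le\rho\le R_0/\sqrt\kappa$. The number of queries needed to get within distance $\rho$ of $x^*$ with probability $2/3$ against online adversaries is*
$$\tilde\Theta\big(d\sqrt\kappa+d\kappa^2K^2/\rho^2\big).$$

*Proof.* Theorem 4.1 gives the upper bound. A point within distance $\rho$ has optimality gap at most $\beta\rho^2/2\le\alpha R_0^2/2$, so Theorem 2.4 gives $\Omega(d\sqrt\kappa)$. The second term matters only when $\rho\le\kappa K$. In that range it is at most $d\kappa\le d^2$, and Theorem 3.1 applies. $\square$

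## 5 An $\tilde O(d\kappa^{2/3})$-query algorithm against offline adversaries

We now show that Theorem 3.1 needs the adversary to be online. Any exponent of $\kappa$ below $1$ would show this, and we do not claim that $2/3$ is best possible.

**Theorem 5.1.** *Assume (5). There is an algorithm that, against any offline adversary, returns $\hat x$ with $\|\hat x-x^*\|=O(\sqrt\kappa K)$ with probability at least $0.9$. It makes $\tilde O(d\kappa^{2/3})$ queries.*

To avoid a fixed set, it is enough that each query has small *marginal* density. We can therefore randomize the starting point and follow a volume-preserving dynamics. We use the time-averaged Hamiltonian flow of Wang et al. [14], discretized by a volume-preserving variant of the randomized midpoint method of Shen and Lee [12].

Rescale $f$ so that $\beta=1$. Given an upper bound $E$ on the current optimality gap, set
$$a=\sqrt E/100,\qquad h=c\kappa^{-1/6},\qquad T=\lceil100\sqrt\kappa/h\rceil,\qquad\epsilon=h^3\sqrt E,\qquad\tau=\epsilon/\sqrt d,$$
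where $c$ is a small absolute constant. Let $g(y)$ be the vector with coordinates $(f(y+\tau e_i)-f(y))/\tau$. With correct values, $\|g(y)-\nabla f(y)\|\le\epsilon$.

> **Trial$(x,E)$**
>
> 1. Draw $x_0$ uniformly from $x+\mathcal B_a$ and, independently, $v_0$ uniformly from $\mathcal B_a$.
> 2. For $n=0,\dots,T-1$, draw $u\in[0,h]$ and $\zeta\in\mathcal B_\epsilon$ uniformly, and set
> $$y=x_n+uv_n,\qquad z=y-\tfrac{u^2}2g(y)+\zeta,$$
> $$v_{n+1}=v_n-hg(z),\qquad x_{n+1}=y+(h-u)v_{n+1}.$$
> 3. Return $\frac1T\sum_{n<T}x_n$.

**Lemma 5.2.** *Assume (5), $f(x)-f(x^*)\le E$ and $E\ge4\cdot10^{12}K^2$. Against any offline adversary, Trial returns a point with optimality gap at most $0.8E$ with probability at least $0.1$.*

Appendix D proves Lemma 5.2 and Theorem 5.1.

## 6 Future directions

Our lower bound stops growing at $\tilde\Omega(d^2)$, which is roughly the number of parameters of the hidden subspace. We have not determined the online query complexity when $\kappa^2K^2/\rho^2\gg d$. Our argument also relies on each answer being a single number. It gives no comparable obstruction to acceleration when the oracle returns gradients.

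## A Other related work

Lower bounds for exact, uncorrupted values are proved for nonsmooth functions in [9, 16], and for deterministic algorithms on smooth strongly convex functions in [15]. Other lower bounds assume that every answer carries a stochastic error [6] or a small adversarial error [13]. In our setting an algorithm can ensure, with high probability, that it never receives a wrong answer. The cost comes from the restriction this places on where it can query. Kelman, Linder and Raskhodnikova [8] compare online and offline adversaries in property testing.

On the technical side, the decomposition in Appendix B is a smooth analogue of the multiscale grids used to embed earthmover distance [5]. Evaluating a force at a displaced position while preserving volume, as Trial does, is a known device in geometric integration [4].

## B Missing proofs from Section 3

We prove Lemma 3.2. The covariance of $Z$ is defined as an average over random maps to $O(\Lambda)$ dimensions. This lets us carry out the interpolation in low dimension.

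**Construction.** Let $p=\lceil12\Lambda\rceil$. Convolve the uniform density on $[-1,1]$ with a fixed smooth even probability density rescaled to $[-1/p,1/p]$, and call the result $\psi$. Then $\psi\le1/2$, $\|\psi\|_2^2\ge1/4$, and $|\psi^{(j)}|\le Cp^j$ for $j\le3$.

The density $\phi(z)=\prod_{l=1}^p\psi(z_l)$ is supported on $Q=[-1-1/p,\,1+1/p]^p$. Since $\|\phi\|_2^2\le\|\phi\|_\infty\le2^{-p}$,
$$\mathrm{vol}(Q)\,\|\phi\|_2^2\le(1+1/p)^p\le e.\tag{6}$$

Let $\Pi$ be a $p\times d$ matrix of independent standard Gaussians. Let $w$ be the centered stationary Gaussian field on $\mathbb R^d$ with covariance
$$\mathbb E[w(y)w(y')]=\mathbb E_\Pi\int_{\mathbb R^p}\frac{\phi(\Pi y-z)\,\phi(\Pi y'-z)}{\|\phi\|_2^2}\,dz=\mathbb E\cos\langle\omega,\Pi(y-y')\rangle.$$
The second equality is Plancherel's theorem, where $\omega$ is independent of $\Pi$ and has density proportional to $|\hat\phi|^2$. All moments of $\Pi^\top\omega$ are finite, so $w$ has a smooth version.

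Put $\ell_i=2^ir/5$, and let $i_*$ be the first index with $\ell_{i_*}\ge R$. Then $i_*\le C\Lambda$ and $\ell_{i_*}\le2R$. With independent copies $w_i$ of $w$, define
$$Z(y)\stackrel{\rm def}{=}\eta\sum_{i=0}^{i_*}\ell_i^2\,w_i(y/\ell_i).$$

**Proof of part 1.** Let $j\le3$. A $j$-th derivative of $w$ along unit vectors $u_1,\dots,u_j$ has variance
$$\mathbb E\prod_{l\le j}\langle\omega,\Pi u_l\rangle^2\le C\,\mathbb E\|\omega\|^{2j}\le Cp^j\,\frac{\|\psi^{(j)}\|_2^2}{\|\psi\|_2^2}\le Cp^{3j}.$$
Here we used Hölder's inequality and the fact that, given $\omega$, each inner product is $\mathcal N(0,\|\omega\|^2)$. It follows that
$$\mathbb E|Z(0)|\le C\eta R^2,\qquad\mathbb E\|\nabla Z(0)\|\le C\eta R\sqrt d\,p^{3/2}.$$

Next consider the Gaussian process $u^\top\nabla^2w(y)u$, indexed by $\|u\|=1$ and $\|y\|\le5e^\Lambda$. Its standard deviations are at most $Cp^3$. Its canonical metric is at most $Cp^{9/2}(\|y-y'\|+\|u-u'\|)$, so for $\delta\le Cp^3$ its $\delta$-covering number is at most $(Cp^{9/2}e^\Lambda/\delta)^{2d}$. Dudley's entropy bound gives
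$$\mathbb E\sup_{\|y\|\le5e^\Lambda}\|\nabla^2w(y)\|\le Cp^3\sqrt{d\Lambda}.$$
Since $R/\ell_i\le5e^\Lambda$ for every $i$, summing over the scales yields
$$\mathbb E\sup_{\mathcal B_R}\|\nabla^2Z\|\le C\eta\sqrt d\,\Lambda^{9/2}=C\gamma/\sqrt\Lambda.$$
Part 1 now follows from Markov's inequality, because $\Lambda$ is large.

**Proof of part 2.** Let $\phi_i(z)=\ell_i^{-p}\phi(z/\ell_i)$ and $z_j=\Pi y_j$. By construction $\Sigma=\mathbb E_\Pi\Sigma_\Pi$, where $\Sigma_\Pi$ is the Gram matrix of the vectors
$$\Psi_j=\left(\eta\ell_i^2\,\frac{\phi_i(z_j-\cdot)}{\|\phi_i\|_2}\right)_{0\le i\le i_*}\in\bigoplus_{i=0}^{i_*}L^2(\mathbb R^p).$$

Call $\Pi$ *good* if $\|z_j-z_l\|_\infty\ge\|y_j-y_l\|$ for all $j,l$. A given pair violates this with probability at most $0.69^p\le d^{-4.4}$. There are at most $d^4$ pairs, so $\Pi$ is good with probability at least $1/2$. Consequently
$$\Sigma\succeq\tfrac12\,\mathbb E[\Sigma_\Pi\mid\Pi\text{ good}].\tag{7}$$

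For good $\Pi$, the points $z_j$ are $5\ell_0$-separated in the maximum norm. The cubes $z_j+\ell_0Q$ are therefore disjoint, and the components of the $\Psi_j$ at scale $0$ are orthogonal. Hence $\Sigma_\Pi\succeq\eta^2\ell_0^4I$, and (7) gives $\Sigma\succeq\sigma^2I$.

**Proof of part 3.** Matrix inversion is order-reversing and operator convex on positive definite matrices. So (7) gives
$$\Sigma^{-1}\preceq2\,\mathbb E[\Sigma_\Pi^{-1}\mid\Pi\text{ good}],$$
and it suffices to prove the bound for $\Sigma_\Pi$ with $\Pi$ fixed and good.

If $\langle\Psi_j,U\rangle=t_j$ for all $j$, then $t^\top\Sigma_\Pi^{-1}t$ is the squared norm of the projection of $U$ onto the span of the $\Psi_j$. It is thus at most $\|U\|^2$. We apply this to each coordinate of the vectors $b_j$. Our task is then to find a vector-valued $U$ of small norm with $\langle\Psi_j,U\rangle=b_j$.

The map $z_j\mapsto b_j$ is $L$-Lipschitz because $\Pi$ is good. By Kirszbraun's theorem, followed by projection onto a ball, it extends to an $L$-Lipschitz map $g_0$ on $\mathbb R^p$ with $\|g_0\|\le LR$ everywhere. Define $g_{i+1}=\phi_i*g_i$. Each $g_i$ satisfies the same two bounds. Since $\phi_l$ is a probability density supported in $\mathcal B_{2\sqrt p\,\ell_l}$,
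$$\sup\|g_i-\phi_l*g_i\|\le2L\sqrt p\,\ell_l.\tag{8}$$
Convolutions commute, so telescoping gives
$$g_0=(g_0-g_1)+\sum_{i=0}^{i_*-1}\phi_i*\big(g_i-\phi_{i+1}*g_i\big)+\phi_{i_*}*g_{i_*}.$$

Let $e_0$ equal the constant $(g_0-g_1)(z_j)$ on each of the disjoint cubes $z_j+\ell_0Q$, and zero elsewhere. Then $\phi_0*e_0$ agrees with $g_0-g_1$ at every $z_j$. Collecting terms by scale, and using (8) and $R\le\ell_{i_*}$, we obtain functions $u_i$ with
$$b_j=\sum_{i=0}^{i_*}(\phi_i*u_i)(z_j)\quad\text{for all }j,\qquad\sup\|u_i\|\le6L\sqrt p\,\ell_i.$$
These identities remain true if we set $u_i$ to zero outside $\bigcup_j(z_j+\ell_iQ)$. This union has volume at most $n\ell_i^p\,\mathrm{vol}(Q)$.

Finally, let $U=(U_i)_i$ with $U_i=\|\phi_i\|_2\,u_i/(\eta\ell_i^2)$. Then $\langle\Psi_j,U\rangle=b_j$. Using $\|\phi_i\|_2^2=\ell_i^{-p}\|\phi\|_2^2$ and (6),
$$\|U\|^2\le\sum_i\frac{36L^2p\,\ell_i^2\cdot n\,\mathrm{vol}(Q)\|\phi\|_2^2}{\eta^2\ell_i^4}\le\frac{36e\,nL^2p}{\eta^2}\sum_i\ell_i^{-2}\le\frac{CnL^2\Lambda}{\eta^2r^2}.\qquad\square$$

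## C Missing proofs from Section 4

**Proof of Lemma 4.2.** The function $\bar f$ is $\alpha$-strongly convex and $\beta$-smooth, and $f\le\bar f\le f+\beta\nu^2/2$. Hence
$$\tfrac\alpha2\|\bar x-x^*\|^2\le f(\bar x)-f(x^*)\le\bar f(x^*)-f(x^*)\le\beta\nu^2/2.$$
This proves the first claim. Under the hypotheses of Theorem 4.1 it also gives $\bar x\in\mathcal B_{2R_0}$.

Fix $u$ and write $g=\nabla\bar f(x)$. Gaussian integration by parts gives $\mathbb E\hat g=g$. Let $F(\xi)=f(x+\xi)-\langle u,\xi\rangle$. By smoothness,
$$\|\nabla F(\xi)\|\le\|g-u\|+\beta(\|\xi\|+\nu).$$
The Maurey–Pisier inequality [10] states that $\mathbb E|F(\xi)-F(\xi')|^4\le(\pi/2)^4\,\mathbb E\langle\nabla F(\xi),\xi'\rangle^4$. The right side equals $3(\pi/2)^4(\nu^2/d)^2\,\mathbb E\|\nabla F(\xi)\|^4$. By Cauchy–Schwarz,
$$\mathbb E\|\hat g-u\|^2\le\frac{d^2}{\nu^4}\Big(\mathbb E|F(\xi)-F(\xi')|^4\cdot\mathbb E\|\xi\|^4\Big)^{1/2}\le Cd\big(\|g-u\|^2+\beta^2\nu^2\big).$$

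Each averaging round therefore produces an unbiased estimate with mean squared error at most $\frac12(\|g-u\|^2+\beta^2\nu^2)$. Initially $\|g-u\|\le4\beta R_0$. After all rounds, the mean squared error is at most
$$(K/R_0)^2\cdot16\beta^2R_0^2+\beta^2\nu^2=32\beta^2K^2.\qquad\square$$

**Proof of Theorem 4.1.** First suppose the oracle is uncorrupted. Apply Theorem 2.3 to $\bar f$ on $\mathcal B_{2R_0}$, starting at the origin, with
$$\Delta=2\beta R_0^2,\qquad\varsigma^2=32\beta^2K^2,\qquad\epsilon=\alpha\rho^2/200.$$
The output satisfies $\mathbb E\|\hat x-\bar x\|^2\le\rho^2/100$. With probability at least $0.96$ it is within $\rho/2$ of $\bar x$, and hence within $\rho$ of $x^*$. Each gradient estimate costs $O(d\ln(R_0/K))$ queries, which gives the claimed bound. In particular, the total is at most $Cd\kappa\ln^2(R_0/K)$.

Now restore the adversary. It chooses $A_t$ before the perturbation of query $t$ is drawn. By Fact 2.2, the query lands in $A_t$ with conditional probability at most $(e/16)^{d/2}\le2^{-d}$. By (5) and a union bound, the run coincides with the uncorrupted run with probability at least $0.99$. $\square$

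## D Missing proofs from Section 5

**Proof of Lemma 5.2.** For the analysis, translate so that $x^*=0$ and $f(x^*)=0$. Define
$$H(x,v)=f(x)+\tfrac12\|v\|^2,\qquad\Phi(x,v)=\langle x,v\rangle,$$
and write $H_n,\Phi_n$ for their values at $(x_n,v_n)$. The function $H$ is $1$-smooth, with $\|\nabla H\|^2\le2H$. Also $\|x\|^2\le2\kappa f(x)$ and $|\Phi|\le\sqrt\kappa H$. Since $\sqrt{2f}$ is $1$-Lipschitz, $H_0\le1.02E$. We analyze the run with correct values, and then show that it is unlikely to touch the corrupted set $A$.

*One step.* Condition on $(x_n,v_n)$ and put $B=\sqrt{H_n+E}$. Let $(X(t),V(t))$ solve $\dot X=V$, $\dot V=-\nabla f(X)$ from this state. The flow conserves $H$, so $\|X(t)-y\|\le ChB$ for $0\le t\le h$. From
$$X(u)=y-\int_0^u(u-t)\nabla f(X(t))\,dt$$
we get $\|z-X(u)\|\le Ch^3B$. Therefore
$$v_{n+1}=v_n-h\nabla f(X(u))+O(h^4B),$$
$$x_{n+1}=x_n+hv_n-h(h-u)\nabla f(X(u))+O(h^5B).$$
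Averaged over $u$, the main terms are exactly $V(h)$ and $X(h)$. For each $u$, they are within $O(h^2B)$ of these values. Thus $\Delta_n\stackrel{\rm def}{=}(x_{n+1},v_{n+1})-(X(h),V(h))$ satisfies
$$\|\mathbb E\Delta_n\|\le Ch^4B,\qquad\|\Delta_n\|\le Ch^2B.\tag{9}$$

*Energy.* By (9) and the smoothness of $H$,
$$\mathbb E[H_{n+1}+E\mid x_n,v_n]\le(1+Ch^4)(H_n+E).$$
We have $Th^4\le101c^3$. For small $c$, this gives $\mathbb EH_n\le1.03E$ for all $n\le T$. The maximal inequality for nonnegative supermartingales also gives
$$\Pr\big[\max_{n\le T}H_n>300E\big]\le0.01.\tag{10}$$

*Progress.* As in [14, Lemma 2], convexity gives
$$\tfrac{d}{dt}\langle X,V\rangle=\|V\|^2-\langle\nabla f(X),X\rangle\le2H_n-3f(X).$$
Moreover $|f(X(t))-f(x_n)|\le hH_n$ for $t\le h$. Replacing the exact flow by the discrete step changes the expectation of $\Phi$ by at most $C\sqrt\kappa h^4B^2$, by (9). Since $h+\sqrt\kappa h^3\le2c$,
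$$\mathbb E[\Phi_{n+1}\mid x_n,v_n]\le\Phi_n+h\big(2H_n-3f(x_n)+Cc(H_n+E)\big).$$
Sum over $n$, and use $|\Phi|\le\sqrt\kappa H$ and $Th\ge100\sqrt\kappa$. For small $c$ this gives
$$\frac3T\sum_{n<T}\mathbb Ef(x_n)\le(2.06+0.03+Cc)E\le2.1E.$$
By Jensen's and Markov's inequalities, the output has gap at most $0.8E$ with probability at least $1/8$.

*Avoiding the outliers.* Let $A'=A\cup\bigcup_i(A-\tau e_i)$. The computation of $g$ at a point outside $A'$ uses only uncorrupted queries, and $\mathrm{vol}(A')\le(d+1)\omega_dK^d$.

For fixed $u$ and $\zeta$, a step is a composition of shears of the forms $(x,v)\mapsto(x+tv,v)$ and $(x,v)\mapsto(x,v-F(x))$. These preserve volume for any measurable $F$. At step $n$, condition on the current $u$ and on all earlier draws of $u$ and $\zeta$. The pair $(y,v_n)$ then has density at most $(\omega_da^d)^{-2}$. Integrating over the velocity, we find that for every measurable set $D$,
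$$\Pr[y\in D,\ \|v_n\|\le2500a]\le\frac{2500^d\,\mathrm{vol}(D)}{\omega_da^d}.\tag{11}$$

The map $\Gamma(y)=y-\frac{u^2}2\nabla f(y)$ satisfies $\|\Gamma(y)-\Gamma(y')\|\ge\frac12\|y-y'\|$. Taking preimages under $\Gamma$ thus multiplies volume by at most $2^d$. Given $(y,v_n)$, the point $z$ is uniform on a radius-$\epsilon$ ball inside $\Gamma(y)+\mathcal B_{2\epsilon}$. Its law is therefore at most $2^d$ times that of $\Gamma(y)+2\zeta$. Hence (11) also holds for $z$, with $10^{4d}$ in place of $2500^d$.

Outside the event in (10), every $\|v_n\|$ is at most $\sqrt{600E}\le2500a$. Since $a\ge2\cdot10^4K$, the run touches $A$ with probability at most
$$0.01+2T(d+1)2^{-d}\le0.02,$$
where we used (5). So Trial succeeds with probability at least $1/8-0.02>0.1$. $\square$

**Proof of Theorem 5.1.** Start with $x=0$ and $E=R_0^2/2$. While $E\ge4\cdot10^{12}K^2$, perform the following stage:

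1. Run Trial$(x,E)$ independently $\lceil C\ln\ln(R_0/K)\rceil$ times.
2. Move each output by a fresh uniform vector from $\mathcal B_a$, and query the resulting point.
3. Replace $x$ by the point with the smallest answer in step 2, and replace $E$ by $0.9E$.

There are $O(\ln(R_0/K))$ stages. Each query in step 2 is corrupted with probability at most $(K/a)^d\le2^{-d}$. If some trial succeeds and no query in step 2 is corrupted, then the new point has gap at most
$$\big(\sqrt{0.8E}+a/\sqrt2\big)^2\le0.9E.$$
By Lemma 5.2, (5) and a union bound, this happens in every stage with probability at least $0.9$. The final point then has gap $O(K^2)$, so it lies within $O(\sqrt\kappa K)$ of $x^*$. Each trial makes $2(d+1)T=O(d\kappa^{2/3})$ queries, which gives the stated total. $\square$
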